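# Exact adaptation theory for regression discontinuity designs with many sub-populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a regression discontinuity design (RDD) contains $J$ known sub-populations, hierarchical Gaussian process methods let the groups share one smoothness and learn it from the data. With a single group this cannot be done for free: estimators lose a logarithmic factor, and honest confidence intervals hardly adapt at all. We determine, with exact constants, how both barriers disappear as $J$ grows. The benchmark is the posterior variance under a Matérn prior with known hyperparameters, which is asymptotically the minimax risk. For estimation, we find the exact price of unknown smoothness for every $J$. It vanishes precisely when $J$ reaches an explicit multiple of the logarithm of the group size. For simultaneous inference, we find the smallest possible volume of an honest region of any shape. Its squared radius is the posterior variance plus an explicit term that decays polynomially in $J$. Explicit procedures attain both bounds, and the results also hold over the Taylor classes used in bias-aware RDD inference.

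## 1. Introduction

In a sharp RDD, the causal effect at the cut-off is the jump of a regression function. The accuracy with which it can be estimated depends on the smoothness of that function, which the analyst rarely knows. With a single population, this ignorance has an unavoidable cost.

Tao, Wang and Ruppert (2025) study designs with $J$ known sub-populations. They fit one Gaussian process across the cut-off in each group, with kernel hyperparameters that are common to all groups and learned from the pooled data. Their simulations show small mean squared error averaged over groups, and joint credible regions of small volume with close to nominal coverage. Their theorem gives consistency for fixed $J$ and a known kernel. This leaves open the question behind the method: can a collection of groups learn the smoothness that no single group can, and how many groups does it take?

We answer this question for both of their criteria. Let $N$ be the effective group size, $s$ the Sobolev smoothness, $r=1-1/(2s)$, and $v\asymp N^{-r}$ the posterior variance of an effect when the smoothness is known.

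* **Estimation.** An estimator that improves on $v$ by a factor $\rho\to\infty$ at smoother functions must have maximum risk asymptotically at least
$$v\,\max\Big\{1,\ \frac{a^r}{r^r(1-r)^{1-r}}\Big\},\qquad\text{where } a-\log(1+a)=\frac{2\log\rho}{J}.$$
One estimator attains this bound over a continuum of classes at once. For example, when $s\ge5/2$, adaptation costs nothing, even in the constant, once $J\ge3.76\log N$.
* **Inference.** Suppose coverage is required over a conservative class with exponent $r_0$ and benchmark $v_0$. The smallest attainable value of $\mathrm{Vol}^{2/J}/(2\pi e)$ is asymptotically $v+C v_0J^{-r_0/2}$, with $C$ explicit. An honest region can therefore be as small as the credible region of an analyst who knows the smoothness.

Section 1.1 reviews related work. Section 2 gives the model and the theorems, Section 3 describes the procedures, and Section 4 discusses limitations. Proofs are in the appendix.

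### 1.1 Background and literature review

Branson et al. (2019) use Gaussian process regression for a single RDD, and Sugasawa, Ishihara and Kurisu (2023) propose a hierarchical local linear model for subgroups. For known smoothness, Armstrong and Kolesár (2018) and Imbens and Wager (2019) derive optimal linear procedures. They build on the modulus of continuity and the hardest one-dimensional submodels of Donoho (1994), which we also use. Gaussian process posterior means are minimax among linear estimators (Li, 1982). Our benchmark, Theorem 1, combines these ideas with the Gaussian prior argument of Pinsker (1980).

For one functional, the logarithmic price of adaptation is due to Lepski (1990); see also Brown and Low (1996). Exact constants were found by Lepski and Spokoiny (1997) and Tsybakov (1998). Averaging the loss is known to remove logarithms from *rates*. The closest result is that of Cai and Low (2005), for risk over shrinking neighborhoods. Related effects occur in block thresholding (Cai, 1999), where the same chi-squared exponent appears, and in multi-task regression (Lounici et al., 2011). Theorem 2 gives the exact risk throughout the transition from the Lepski regime to the Pinsker regime, and so locates the point where the price vanishes.

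Low (1997) shows that honest intervals for one functional cannot adapt. Armstrong and Kolesár (2018) sharpen this and conclude that the smoothness constant in an RDD must be chosen a priori. Confidence balls for a whole function can adapt partially, with radius of the order of an estimation rate plus a testing rate (Li, 1989; Baraud, 2004; Cai and Low, 2006; Robins and van der Vaart, 2006). We borrow the idea of estimating the loss from that literature, and Gaussian alternatives from sharp testing theory (Ermakov, 1990). Theorem 3 treats a vector of jumps, has matching constants, and bounds the volume of arbitrary regions. Empirical Bayes intervals with average coverage (Armstrong, Kolesár and Plagborg-Møller, 2022; Ling et al., 2026) are also related. They start from estimates centered at the effects or at their biases, which a nonparametric RDD does not supply.

## 2. Model and methodology

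### 2.1 Model

For groups $j=1,\dots,J$ and units $i=1,\dots,n_j$, we observe
$$Y_{ij}=f_j(Z_{ij})+T_{ij}\delta_j+\epsilon_{ij},\qquad T_{ij}=1\{Z_{ij}\ge0\}.$$
The errors $\epsilon_{ij}\sim N(0,\sigma_j^2)$ are independent with known variances. We condition on the running variables $Z_{ij}\in[-1,1]$. Limits are taken as $N\to\infty$, and $J$ may depend on $N$.

**Assumption 1.** For every $\gamma'\in(0,1/2)$ and every bounded interval $\mathcal I$,
$$\frac{\#\{i:Z_{ij}\in h\mathcal I\}}{\sigma_j^2Nh}\to|\mathcal I|\quad\text{uniformly in } j\le J\text{ and }h\in[N^{\gamma'-1},N^{-\gamma'}].$$

Suppose $n_j=n$, $\sigma_j=\sigma$, and the $Z_{ij}$ are i.i.d. with a density $p_Z$ that is continuous and positive at $0$. If $J$ grows at most polynomially, Bernstein's inequality shows that Assumption 1 holds almost surely with $N=np_Z(0)/\sigma^2$. Groups of unequal precision can be put in this form by rescaling their outcomes, which weights the loss and the class below by precision.

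For $x\in\mathbb R^J$, write $\|x\|^2=J^{-1}\sum_jx_j^2$, with inner product $\langle\cdot,\cdot\rangle$. We measure a region $\mathcal C\subset\mathbb R^J$ by
$$\operatorname{size}(\mathcal C)=\mathrm{Vol}(\mathcal C)^{2/J}/(2\pi e).$$
By Stirling's formula, a $\|\cdot\|$-ball of radius $R$ has size at most $R^2$, with asymptotic equality as $J\to\infty$.

Let $\|f\|_s^2=(2\pi)^{-1}\int(1+\lambda^2)^s|\hat f(\lambda)|^2d\lambda$. This is the reproducing kernel Hilbert space norm of the Matérn kernel $K_s$ with spectral density $(1+\lambda^2)^{-s}$. For $\theta=(s,L)$, define
$$\mathcal F_\theta=\Big\{(f_j,\delta_j)_{j\le J}:\frac1J\sum_j\|f_j\|_s^2\le L^2\Big\},\qquad \mathcal R_\theta(\hat\delta)=\sup_{\mathcal F_\theta}\mathbb E\|\hat\delta-\delta\|^2.$$
The effects are unrestricted, and the curves are fixed and need not resemble each other. Put
$$r=1-\frac1{2s},\qquad c_s=2s\sin\frac{\pi}{2s},\qquad v_\theta=c_sL^{1/s}N^{-r},$$
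$$a_s=r(1-r)^{(1-r)/r},\qquad \Omega_\theta(a)=v_\theta\,(a/a_s)^r.$$
The constant $a_s$ increases with $s$ and lies in $[r/e,r]$.

Fix $1/2<s_-\le s_+<\infty$ and $\gamma\in(0,1/2)$. We call $\theta$, which may depend on $N$, *admissible* if $s\in[s_-,s_+]$ and $N^{\gamma-1}\le v_\theta\le N^{-\gamma}$. Assumption 1 is in force throughout.

### 2.2 Posterior distribution of $\delta$ with known smoothness

**Theorem 1 (Benchmark).** *Let $\theta$ be admissible and $J\to\infty$. Give the $f_j$ independent $\mathrm{GP}(0,L^2K_s)$ priors and give $\delta$ a flat prior. Then the posterior variance of $\delta_j$ is $(1+o(1))v_\theta$ uniformly in $j$, and the posterior mean $\hat\delta_\theta$ satisfies*
$$\mathcal R_\theta(\hat\delta_\theta)\sim\inf_{\hat\delta}\mathcal R_\theta(\hat\delta)\sim v_\theta,$$
*where the infimum is over all estimators.*

In particular, the posterior credible ellipsoid of any fixed level has size $(1+o(1))v_\theta$.

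### 2.3 Estimation with unknown smoothness

Let $I(a)=a-\log(1+a)$ for $a\ge0$. For $\rho\ge1$, define
$$a(J,\rho)=I^{-1}\Big(\frac{2\log\rho}{J}\Big),\qquad \Psi_s(J,\rho)=\max\Big\{1,\Big(\frac{a(J,\rho)}{a_s}\Big)^r\Big\}.$$

**Theorem 2 (Exact price of adaptation).** *Let $J\ge1$ be any sequence.*

*(a) Let $\eta>0$ and $v_*\in[N^{\gamma-1},N^{-\gamma}]$. There are an estimator $\hat\delta$ and constants $C,c>0$ such that, for all large $N$ and all admissible $\theta$ with $\rho=v_\theta/v_*\ge1$,*
$$\mathcal R_\theta(\hat\delta)\le\big(1+\eta+Ce^{-c(J+\log\rho)}\big)\,v_\theta\,\Psi_s(J,\rho).$$

*(b) Let $\theta$ be admissible and let $\rho\to\infty$ with $\rho\le N$. Every estimator whose risk at $(f,\delta)=0$ is $O(v_\theta/\rho)$ satisfies*
$$\mathcal R_\theta(\hat\delta)\ge(1-o(1))\,v_\theta\,\Psi_s(J,\rho).$$

Here $v_*$ is the benchmark of the smoothest class to which one wishes to adapt. The estimator in (a) has risk $O(v_*)$ at zero, so the two parts match. For fixed $J$, $\Psi_s\sim\{2\log\rho/(Ja_s)\}^r$, which is Lepski's penalty with the logarithm divided by $J$. Once $J\ge2\log\rho/I(a_s)$, the penalty is exactly one.

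**Corollary 1 (Sharp threshold).** *Fix $L$ and $s_-<s_+$. An estimator with $\mathcal R_\theta(\hat\delta)\le(1+o(1))v_\theta$ uniformly over $s\in[s_-,s_+]$ exists if and only if*
$$\liminf\frac{J}{\log N}\ \ge\ \frac{1/s_--1/s_+}{I(a_{s_-})}.$$

For $s_-=5/2$ we have $a_{s_-}\approx0.535$, and the right side is below $3.76$ for every $s_+$.

### 2.4 Simultaneous inference with unknown smoothness

Let $\theta_0=(s_0,L_0)$ be an admissible, conservative choice, with exponent $r_0$ and $v_0=v_{\theta_0}$. A jointly measurable random region $\mathcal C$ is *honest* if
$$\liminf\ \inf_{\mathcal F_{\theta_0}}P(\delta\in\mathcal C)\ge1-\alpha.$$
Write $\theta\preceq\theta_0$ if $\theta$ is admissible, $\mathcal F_\theta\subset\mathcal F_{\theta_0}$ and $v_\theta\le v_0$. We study the $(1-\beta)$-quantile of the size, where $\alpha,\beta>0$ and $\alpha+\beta<1$. With $z_\alpha$ the upper standard normal quantile, set
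$$\varepsilon=(z_\alpha+z_\beta)\sqrt{2/J},\qquad \Delta=\Omega_{\theta_0}(\varepsilon).$$

**Theorem 3 (Exact volume of honest regions).** *Let $J\to\infty$ with $v_0J^{1/(4s_0)}\le N^{-\gamma}$, and let $\eta\in(0,1)$.*

*(a) There is an honest ball $\mathcal C$ such that*
$$\liminf\ \inf_{\theta\preceq\theta_0}\ \inf_{\mathcal F_\theta}P\big\{\operatorname{size}(\mathcal C)\le(1+\eta)(v_\theta+\Delta)\big\}\ge1-\beta.$$

*(b) For every honest region $\mathcal C$ and every sequence $\theta\preceq\theta_0$,*
$$\limsup\ \inf_{\mathcal F_\theta}P\big\{\operatorname{size}(\mathcal C)\le(1-\eta)(v_\theta+\Delta)\big\}<1-\beta.$$

An honest region can thus match the credible region of Theorem 1 if and only if $\Delta=o(v_\theta)$. For fixed $\theta$ and $\theta_0$ with $s>s_0$, this means
$$J\gg N^{2(r/r_0-1)}.$$
When $s_0=5/2$, about $\sqrt N$ groups suffice for every $s$. Learning the smoothness takes logarithmically many groups, whereas certifying it takes polynomially many.

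The ball also gives group-level intervals. If it has center $\hat\delta$ and radius $R$, then whenever it covers, the intervals $\hat\delta_j\pm R/\sqrt q$ miss at most a fraction $q$ of the effects.

### 2.5 Other specifications

Bias-aware RDD inference often allows different slopes on the two sides and bounds a Taylor remainder. Let $\|f\|_{\rm T}$ be the smallest $M$ such that $|f(z)-\ell(z)|\le Mz^2$ on $[-1,1]$ for some $\ell\in\mathrm{span}\{1,z,z_+\}$.

**Proposition 1.** *Replace $\|\cdot\|_s$ by $\|\cdot\|_{\rm T}$, set $s=s_-=s_+=5/2$, and replace $c_s$ by*
$$c_{\rm T}=\tfrac45(2/G_1)^{4/5},\qquad G_1=\min_{x\in\mathbb R}\int_0^\infty\big(|1+xz|-z^2\big)_+^2\,dz.$$
*Then Theorems 2 and 3 hold, and $\inf_{\hat\delta}\mathcal R_\theta(\hat\delta)\sim v_\theta$ as $J\to\infty$.*

For $J=1$ this is the second-order class of Armstrong and Kolesár (2018), in which a conservative bound $L_0$ must be paid for almost in full. With many groups, $\Delta$ is the benchmark for the bound $L_0(\varepsilon/a_s)^2$. For the median size of a 95% region, this is about $19L_0/J$. The analyst may therefore overstate the curvature by any factor $o(J)$ at no first-order cost.

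The hierarchical model of Tao, Wang and Ruppert also has a common mean function $g$. If the groups share their design points and error variance, then $J-1$ orthonormal contrasts across groups follow our model with $g$ removed. This transformation preserves $\sum_j\|f_j-\bar f\|_s^2$. Theorems 1–3 therefore apply to the heterogeneity $(\delta_j-\bar\delta)_j$, with $J-1$ in place of $J$ and no condition on $g$.

## 3. Computation

Both procedures select from a family of kernel estimators, indexed by a kernel $w$ and a variance level $t\in\mathcal T_N=[N^{\gamma/3-1},N^{-\gamma/3}]$. The bandwidth is $\int w^2/(Nt)$. Define the decreasing function $B_\theta\ge0$ by
$$B_\theta(t)^2=(1-r)\,v_\theta\,(rv_\theta/t)^{2s-1}.$$

**Lemma 1.** *For each $\eta\in(0,1)$ there are a finite set of kernels $\mathcal W$, a map $s\mapsto w_s\in\mathcal W$ and a constant $C$ with the following property for large $N$. For each $k=(w,t_k)\in\mathcal W\times\mathcal T_N$ there is a statistic*
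$$D_k=\delta+b_k+\xi_k$$
*whose $j$th coordinate is linear in the outcomes of group $j$. The coordinates of $\xi_k$ are independent centered Gaussians with variances $(1+o(1))t_k$, uniformly in $j$ and $k$. For every admissible $\theta$, the bias satisfies*
$$|b_{kj}|\le C\,B_\theta(t_k)\,\|f_j\|_s/L,$$
*and $C$ may be replaced by $1+\eta$ when $w=w_s$.*

Since the error variances are known, we can compute
$$d(l,k)=\|D_l-D_k\|^2-\mathbb E\|\xi_l-\xi_k\|^2,$$
which is unbiased for $\|b_l-b_k\|^2$. Below, all grids are geometric with ratio $1+\eta$, the constant $\Lambda$ is a sufficiently large power of $1+\eta$, and $a_-=a_{s_-}$.

### 3.1 Point estimation

A Lepski-type screening step first locates the variance level up to a constant factor. Unbiased risk estimation then selects the kernel and level within that window.

**Algorithm 1.**

1. Start the grid at $a_-^2v_*/2$. Put $A(t)=\max\big\{a_-,\ a\big(J,\max\{1,t/(6v_*)\}\big)\big\}$.
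2. For each pair $(l,k)$ with $\Lambda t_l\le t_k\le N^{-\gamma/2}$, *reject* the pair if $d(l,k)>(1+3\eta)A(t_k)t_k$.
3. Let $\hat t$ be the smallest grid level such that no pair with $t_l\ge\hat t$ is rejected.
4. Put $p=(w_{s_-},\Lambda^3\hat t)$. Among the *candidates* $l$ with $\hat t\le t_l\le\Lambda\hat t$, let $\hat l$ minimize $t_l+d(l,p)$. Output $\hat\delta=D_{\hat l}$.

### 3.2 Confidence region

**Algorithm 2.**

1. Put $t_0=r_0^2\Delta/\varepsilon$, $k_0=(w_{s_0},t_0)$ and $k_1=(w_{s_0},\Lambda t_0)$.
2. Use the grid from $\max\{\eta\Delta,\ a_-N^{\gamma-1}\}$ up to $2v_0$. For each $l$ with level on this grid, put $p=(w_{s_0},\Lambda t_l)$ and
$$H_l=\big[d(p,k_0)+z_\alpha t_0\sqrt{2/J}\big]_+^{1/2}+(1-r_0+3\eta)\sqrt\Delta,$$
$$U_l=t_l+d(l,k_1)-d(p,k_1)+(1+\eta)H_l^2.$$
3. Let $\hat l$ minimize $U_l$. Output the ball with center $D_{\hat l}$ and squared radius $[(1+2\eta)U_{\hat l}+3\eta\Delta]_+$.

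The quantity $H_l$ bounds the bias hidden very close to the cut-off. The difference $d(l,k_1)-d(p,k_1)$ measures the rest of the squared bias, and its dominant noise term cancels. This is why $v_\theta$ and $\Delta$ add, rather than their square roots.

## 4. Discussion

Sharing smoothness across sub-populations has an exactly quantifiable benefit, even when the curves and effects are otherwise unrelated. With enough groups, the analyst attains both the risk and the joint volume of a Gaussian process posterior with known hyperparameters, while keeping frequentist validity over a much larger class.

The results are asymptotic and assume Gaussian errors with known variances. The constants refer to a smoothness bound on average over groups. Coverage concerns the vector of effects, or most of its coordinates, and not one prespecified group. Finally, our procedures do not use the marginal likelihood. We do not claim that the hyperprior of Tao, Wang and Ruppert attains the bounds, and finding a fully Bayesian procedure that does is left open.

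## Appendix A. Proofs

We may take $\eta$ small, and it suffices to prove each bound with $O(\eta)$ in place of $\eta$. Constants in $O(\eta)$ depend only on $s_\pm,\alpha,\beta$. We choose $\eta$, then $\mathcal W$, then $\Lambda$. Constants $C,c$ may depend on these choices, except that they are free of $\Lambda$ in any bound that displays $\Lambda$.

We use three standard Gaussian facts.

**(G1)** For $a>0$,
$$\frac{c}{J(1+a)}e^{-JI(a)/2}\le P\{\chi^2_J>J(1+a)\}\le e^{-JI(a)/2}.$$
The upper bound is Chernoff's. The lower bound follows by integrating the density over a unit interval and using Stirling's formula.

**(G2)** Let $\xi$ have independent centered Gaussian coordinates with variances at most $t$. For fixed $b$, $y>0$ and $\kappa\in(0,1)$,
$$P\Big\{\big|\|b+\xi\|^2-\|b\|^2-\mathbb E\|\xi\|^2\big|>\kappa(\|b\|^2+y)\Big\}\le4e^{-c\kappa^2J\min(y/t,\,y^2/t^2)}.$$
This combines the Gaussian tail of $\langle b,\xi\rangle$ with Bernstein's inequality.

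**(G3)** Let $\delta$ have independent Gaussian coordinates with variances at least $V$. Then $P(\delta\in\mathcal C)\to0$ as $J\to\infty$, uniformly over sets with $\operatorname{size}(\mathcal C)\le(1-\eta)V$. Indeed, outside an event of probability $P\{\chi_J^2\le(1-\eta)J\}$, the density is at most $(2\pi V)^{-J/2}e^{-(1-\eta)J/2}$. Multiplying this by the volume gives at most $\{(1-\eta)e^\eta\}^{J/2}\to0$.

Direct substitution shows that, with $\Omega=\Omega_\theta(a)$,
$$B_\theta(r^2\Omega/a)=(1-r)\sqrt\Omega,\qquad B_\theta(ra_s\Omega/a)^2=(1-r)\Omega,\qquad \Omega_\theta(2s-1)=2s\,v_\theta.\tag{1}$$

The lower bounds use the following lemma. Both lemmas are proved in Section A.4.

**Lemma 2.** *Let $\eta\in(0,1)$ and let $N$ be large. For every admissible $\theta$ and $a>0$ with $\Omega=\Omega_\theta(a)$ and $\Omega/a\in\mathcal T_N$, there is a function $\varphi$ such that*
$$e_j:=\sigma_j^{-2}\sum_i\{T_{ij}+\varphi(Z_{ij})\}^2\le(1+\eta)\frac a\Omega\ \text{ for all }j,\qquad \|\varphi\|_s^2\le(1+\eta)\frac{L^2}\Omega,$$
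*and $\|\varphi\|_{s'}^2\le C(N\Omega/a)^{2s'-1}$ for all $s'\in[s_-,s_+]$.*

In the submodel $(f_j,\delta_j)=(x_j\varphi,x_j)$, group $j$ is a Gaussian location experiment for $x_j$ with information $e_j$.

### A.1 Proof of Theorem 1

Write $v=v_\theta$. Take $\varphi$ from Lemma 2 with $a=2s-1$, so that $\Omega=(1+a)v$ by (1).

Let $T_j$ be the vector of treatment indicators in group $j$. By generalized least squares, the posterior variance $V_j$ is the minimum, over weights $\omega$ with $\omega^\top T_j=1$, of the quadratic form
$$q_j(\omega)=\sigma_j^2\sum_i\omega_i^2+L^2\sup_{\|f\|_s\le1}\Big(\sum_i\omega_if(Z_{ij})\Big)^2.$$
The minimizer $\omega^*$ gives the posterior mean. For any feasible $\omega$, Cauchy–Schwarz yields
$$1=\sum_i\omega_i\{T_{ij}+\varphi(Z_{ij})\}-\sum_i\omega_i\varphi(Z_{ij})\le q_j(\omega)^{1/2}\big(e_j+\|\varphi\|_s^2/L^2\big)^{1/2}.$$
Hence $V_j\ge v/(1+\eta)$.

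Now let $\omega$ be the weights of $D_k$ for $k=(w_s,rv)$. Since $B_\theta(rv)^2=(1-r)v$, Lemma 1 bounds both $q_j(\omega)$ and $\mathcal R_\theta(D_k)$ by $(1+O(\eta))v$. Thus $V_j\sim v$. By orthogonality, $q_j(\omega-\omega^*)=q_j(\omega)-V_j=O(\eta)v$. Therefore
$$\mathbb E(D_{kj}-\hat\delta_{\theta j})^2\le O(\eta)\,v\,(1+\|f_j\|_s^2/L^2).$$
Averaging over $j$ and letting $\eta\downarrow0$ gives $\mathcal R_\theta(\hat\delta_\theta)\le(1+o(1))v$.

For the lower bound, draw the $x_j$ in the submodel independently from $N(0,(1-2\eta)\Omega)$. The parameter lies in $\mathcal F_\theta$ with probability tending to one. Given the data, the $\delta_j$ are independent Gaussians with variances at least $(1-O(\eta))\Omega/(1+a)=(1-O(\eta))v$. Applying (G3) to a ball around any estimator shows that its loss exceeds $(1-O(\eta))v$ with probability tending to one. This remains true after conditioning the prior on $\mathcal F_\theta$, which proves the bound. ∎

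### A.2 Proof of Theorem 2 and Corollary 1

**Part (a).** Fix $\theta$ and put
$$\bar a=\max\{a_s,a(J,\rho)\},\qquad \Omega=\Omega_\theta(\bar a)=v_\theta\Psi_s(J,\rho),\qquad Q=J\bar a.$$
Since $I(a)\le a$, we have $Q\ge c(J+\log\rho)$. Since $e^{I(a)/2}\ge(1+a)/2$, we also have $\rho\ge\bar a/2$. It follows that
$$v_\theta\ \ge\ ra_s\Omega/\bar a\ \ge\ a_-^2v_*\rho/\bar a\ \ge\ a_-^2v_*/2.$$
Let $u$ and $\tau$ be $ra_s\Omega/\bar a$ and $r^2\Omega/\bar a$, rounded up to the grid. Then $u\le\tau\le6v_\theta$ and $\Omega\le C\bar au$. By (1),
$$u+B_\theta(u)^2\le(1+\eta)\Omega,\qquad \bar a\tau\le(1+\eta)r^2\Omega,\qquad B_\theta(\tau)\le(1-r)\sqrt\Omega.\tag{2}$$
We also have
$$A(\tau)\le\bar a,\qquad A(u)\ge c\bar a.\tag{3}$$
The first inequality follows from $\tau\le6v_\theta$. The second follows from $A\ge a_-$ when $\bar a$ is below a large constant. Otherwise $\log\rho\ge\bar a/4$, so $\log\{u/(6v_*)\}\ge\frac12\log\rho$, and concavity of $I^{-1}$ gives $A(u)\ge\bar a/2$.

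*Step 1: screening rarely overshoots.* Consider a tested pair with $t_l\ge u$, and write $A=A(t_k)$. By Lemma 1, (2) and (3),
$$\|b_l-b_k\|\le C\sqrt\Omega\le C\sqrt{At_k/\Lambda}.$$
The coordinates of $\xi_l-\xi_k$ have variances between $(1-3\Lambda^{-1/2})t_k$ and $(1+3\Lambda^{-1/2})t_k$. For large $\Lambda$, uniformly in $A\ge a_-$, rejection therefore implies
$$\|\xi_l-\xi_k\|^2>(1+3\Lambda^{-1/2})\,t_k\,\{1+(1+2\eta)A\}.$$
By (G1) and convexity of $I$, this has probability at most $e^{-(1+2\eta)JI(A)/2}$. The definition of $A$ and (3) give $e^{-JI(A)/2}\le\min\{6v_*/t_k,\ e^{-cQ}\}$. So the rejection probability is at most $C(v_*/t_k)^{1+\eta}e^{-cQ}$.

If $\hat t=t>u$, some pair with $t_l=t/(1+\eta)\ge u$ is rejected. Summing over such pairs gives
$$P(\hat t=t)\le C(v_*/t)^{1+\eta}e^{-cQ}.$$
On this event the output is one of boundedly many $D_l$. Each has $\|b_l\|^2\le C\Omega$ and $(\mathbb E\|\xi_l\|^{2q})^{1/q}\le C_qt$ for every $q\ge1$. Hölder's inequality with large $q$ yields
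$$\mathbb E\big[\|\hat\delta-\delta\|^2;\ \hat t>u\big]\le Ce^{-cQ}\sum_{t>u}(\Omega+t)(v_*/t)^{1+\eta/2}\le C\Omega e^{-cQ}.\tag{4}$$

*Step 2: a good event.* There are at most $C(1+\log\rho)\le CQ$ indices with level at most $\Lambda^3\tau$. All these levels are $O(\Omega/\bar a)$. Put $\kappa=\eta^2$, and let $E$ be the event that, for all such $l$ and $k$,
$$\big|d(l,k)-\|b_l-b_k\|^2\big|\le\kappa(\|b_l-b_k\|^2+\Omega),\qquad \|D_l-\delta\|^2\le(1+\kappa)(t_l+\|b_l\|^2)+\kappa\Omega.$$
By (G2), $P(E^c)\le CQ^2e^{-cQ}$.

*Step 3: the loss on $E\cap\{\hat t\le u\}$.* Call $l$ *good* if $t_l+\|b_l\|^2\le(1+O(\eta))\Omega$. By (2), $(w_s,u)$ is good.

Every $l$ with $\hat t\le t_l\le\tau/\Lambda$ is also good. To see this, take $k=(w_s,\tau)$. The pair $(l,k)$ is not rejected, so by (3),
$$(1-\kappa)\|b_l-b_k\|^2\le(1+3\eta)\bar a\tau+\kappa\Omega.$$
Then (2) gives
$$\|b_l\|\le\|b_l-b_k\|+\|b_k\|\le\{r+(1-r)+O(\eta)\}\sqrt\Omega,$$
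while $t_l\le6\Omega/\Lambda\le\eta\Omega$.

If $\Lambda^2\hat t\le\tau$, all candidates are therefore good. Suppose instead that $\Lambda^2\hat t>\tau$. Some candidate $l$ is still good: take $(w_s,u)$ if $u\le\Lambda\hat t$, and any index at level $\hat t$ otherwise. Moreover $t_p>\Lambda\tau$, so
$$\|b_p\|\le C\Lambda^{1/2-s_-}\sqrt\Omega\le\eta\sqrt\Omega.$$
By the definitions of $\hat l$ and $E$,
$$(1-\kappa)\big(t_{\hat l}+\|b_{\hat l}-b_p\|^2\big)\le(1+\kappa)\big(t_l+\|b_l-b_p\|^2\big)+2\kappa\Omega\le(1+O(\eta))\Omega.$$
So $\hat l$ is good in both cases, and $\|\hat\delta-\delta\|^2\le(1+O(\eta))\Omega$.

*Step 4: the loss on $E^c\cap\{\hat t\le u\}$.* Take $k=(w_s,\Lambda^2u)$. The pair $(\hat l,k)$ is tested and not rejected. Subadditivity of $I^{-1}$ gives $A(t_k)\le C\bar a$. Hence $\|\hat\delta-\delta\|\le C\sqrt\Omega+\|\xi_k\|$. By Cauchy–Schwarz, this event contributes at most $C\Omega P(E^c)^{1/2}$ to the risk. Combining this with (4) and Step 3 proves (a).

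**Part (b).** Put $a=a(J,\rho)$. Along any subsequence with $a\le a_s$ we have $J\to\infty$, and Theorem 1 applies. So assume $a>a_s$ and put $\Omega=\Omega_\theta(a)$. Then $Ja\asymp J(1+a)\asymp\log\rho$. In particular $a=O(\log N)$, so $\Omega/a\in\mathcal T_N$.

Take $\varphi$ from Lemma 2, and draw $x$ uniformly from the sphere $\|x\|^2=(1-3\eta)\Omega$. Every resulting parameter lies in $\mathcal F_\theta$. With $\bar e=(1+\eta)a/\Omega\ge\max_je_j$, the data can be simulated from $X\sim N(\sqrt{\bar e}\,x,\mathrm{Id})$. We may thus regard $\hat\delta$ as a randomized function of $X$. Let $P_\pi$ be the mixture law and $P_0$ the law at $x=0$.

Let $S=\{\|X\|^2\le1+(1-\eta)a\}$. Since $\bar e\|x\|^2\le(1-2\eta)a$, Chebyshev's inequality gives
$$P_\pi(S^c)\le\frac{2+4a}{J\eta^2a^2}\to0.$$
The likelihood ratio $dP_\pi/dP_0$ is a nondecreasing function of $\|X\|$. On $S$ it is therefore at most $P_\pi(S^c)/P_0(S^c)\le1/P_0(S^c)$. By (G1) and $I((1-\eta)a)\le(1-\eta)I(a)$, this is at most $C\rho^{1-\eta}\log\rho$.

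Markov's inequality gives $P_0(\|\hat\delta\|>\eta\sqrt\Omega)=O(1/\rho)$. Therefore
$$P_\pi\big(\|\hat\delta\|>\eta\sqrt\Omega\big)\le o(1)+C\rho^{-\eta}\log\rho\to0.$$
With $P_\pi$-probability tending to one, the loss is at least $(\sqrt{1-3\eta}-\eta)^2\Omega$. This proves (b). ∎

**Corollary 1.** All the classes are admissible for small $\gamma$. Take $v_*=\min_sv_{(s,L)}$. Then $2\log(v_\theta/v_*)\le(1/s_--1/s_+)\log N+O(1)$, with equality at $s=s_-$.

If the condition holds, then $J\to\infty$, and $\Psi_s\to1$ uniformly because $a_s\ge a_{s_-}$. Apply part (a) with $\eta$ decreasing slowly to zero. If the condition fails, $\Psi_{s_-}$ is bounded away from one along a subsequence. An estimator with the stated property has risk $O(v_*)$ at zero, which contradicts part (b). ∎

### A.3 Proof of Theorem 3

Note that $v_0\asymp\Delta J^{r_0/2}$ and $t_0\asymp\Delta\sqrt J\asymp v_0J^{1/(4s_0)}$. So all levels used lie in $\mathcal T_N$, and the grid has $O(\log J)$ points.

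**Part (a).** For $k\in\{k_0,k_1\}$, put $W_k=\|\xi_k\|^2-\mathbb E\|\xi_k\|^2$. Let $l$ be any grid index or any associated index $p$. Expanding the square gives
$$d(l,k)=\|b_l-b_k\|^2+W_k+R_{lk},$$
where $R_{lk}$ is the centered version of $2\langle b_l-b_k,\xi_l-\xi_k\rangle+\|\xi_l\|^2-2\langle\xi_l,\xi_k\rangle$. Since $t_l\le Cv_0$,
$$\operatorname{var}(R_{lk})\le \frac{Ct_k}{J}\big(\|b_l-b_k\|^2+t_l\big)\le CJ^{-1/(4s_0)}\big(\|b_l-b_k\|^2+\Delta\big)^2.$$
The variance of $\|D_l-\delta\|^2$ satisfies the same bound with $b_l$ in place of $b_l-b_k$.

Put $\kappa=1/\log J$. By Chebyshev's inequality and a union bound, the following event $E$ has probability tending to one, uniformly in the parameter: for all these $l$ and $k$,
$$|R_{lk}|\le\kappa(\|b_l-b_k\|^2+\Delta),\qquad \|D_l-\delta\|^2\le(1+o(1))(t_l+\|b_l\|^2)+\kappa\Delta.$$
Also, $W=W_{k_0}/(t_0\sqrt{2/J})$ converges to $N(0,1)$, and its law does not depend on the parameter. The term $W_{k_1}$ cancels in $U_l$.

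*Coverage.* On $\mathcal F_{\theta_0}$, Lemma 1 and (1) give $\|b_{k_0}\|\le(1-r_0+\eta)\sqrt\Delta$. For large $\Lambda$ they also give $\|b_{k_1}\|\le\eta\sqrt\Delta$. On $E\cap\{W\ge-z_\alpha\}$, for large $J$ and every $l$,
$$H_l\ge\sqrt{1-\kappa}\,\|b_p-b_{k_0}\|+(1-r_0+3\eta-\sqrt\kappa)\sqrt\Delta\ \ge\ \sqrt{1-\kappa}\,\|b_p-b_{k_1}\|+\tfrac\eta2\sqrt\Delta.$$
Thus $(1+\eta)H_l^2\ge(1+\kappa)\|b_p-b_{k_1}\|^2+2\kappa\Delta$, and so
$$U_l\ge t_l+(1-\kappa)\|b_l-b_{k_1}\|^2.$$
Since $\|b_l\|^2\le(1+\eta)\|b_l-b_{k_1}\|^2+2\eta\Delta$, we obtain $\|D_l-\delta\|^2\le(1+2\eta)U_l+3\eta\Delta$ for all $l$ at once. Hence the ball is honest.

*Size.* Let $\theta\preceq\theta_0$ and $v=v_\theta$. Take $l=(w_s,t)$, where $t$ is the smallest grid level that is at least $rv$. On $\mathcal F_\theta$, Lemma 1 gives
$$t+\|b_l\|^2\le(1+O(\eta))v+\eta\Delta,\qquad \|b_p\|\le\eta\sqrt v,\qquad \|b_{k_0}\|+\|b_{k_1}\|=o(\sqrt v).$$
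The last bound holds uniformly because $t_0/v\ge t_0/v_0\to\infty$.

On $E\cap\{W\le z_\beta\}$, the bracket in $H_l$ is at most $\varepsilon t_0+2\eta^2v+\kappa\Delta$, and $\varepsilon t_0=r_0^2\Delta$. Hence $H_l^2\le\Delta+O(\eta)(v+\Delta)$. On the same event,
$$d(l,k_1)-d(p,k_1)\le(1+\kappa)\|b_l-b_{k_1}\|^2+2\kappa\Delta.$$
Thus $U_{\hat l}\le U_l\le(1+O(\eta))(v+\Delta)$, which proves (a).

**Part (b).** Let $v=v_\theta$ and $S=\{\operatorname{size}(\mathcal C)\le(1-\eta)(v+\Delta)\}$. Choose $\zeta$ much smaller than $\eta$, and apply Lemma 2 with $\zeta$ in place of $\eta$. Let $\varphi$ correspond to $\theta$ and $a=2s-1$, so that $\Omega=(1+a)v$. Let $\varphi_0$ correspond to $\theta_0$ and $\varepsilon$.

Draw $x_j\sim N(0,(1-2\zeta)\Omega)$ and $y_j\sim N(0,(1-2\zeta)\Delta)$, all independently. Define two joint laws of the parameter and the data by
$$P_1:\ (f_j,\delta_j)=(x_j\varphi,\ x_j),\qquad P_2:\ (f_j,\delta_j)=(x_j\varphi+y_j\varphi_0,\ x_j+y_j).$$
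Under $P_1$ the parameter lies in $\mathcal F_\theta\subset\mathcal F_{\theta_0}$ with probability tending to one. It therefore suffices to show that $\limsup P_1(S)<1-\beta$. We split into subsequences.

*Case 1: $\Delta\le\zeta v$.* The posterior variances under $P_1$ are at least $(1-O(\zeta))(v+\Delta)$. By (G3), $P_1(\delta\in\mathcal C,\ S)\to0$. Honesty then gives $P_1(S)\le\alpha+o(1)$, and $\alpha<1-\beta$.

*Case 2: $\Delta>\zeta v$.* Here $v/v_0\to0$, and Lemma 2 gives
$$\Omega\|\varphi\|_{s_0}^2\le Cv(Nv)^{2s_0-1}\le CL_0^2(v/v_0)^{2s_0}=o(L_0^2).$$
So under $P_2$ the parameter lies in $\mathcal F_{\theta_0}$ with probability tending to one.

Under $P_2$, the standardized pair $(x_j,y_j)$ has posterior precision $\mathrm{Id}+\Gamma$, where $\Gamma$ is a Gram matrix with $\Gamma_{11}\le a$ and $\Gamma_{22}\le\varepsilon\to0$. This precision is at most $(1+o(1))\operatorname{diag}(1+a,1)$. Hence the $\delta_j$, which are independent given the data, have posterior variances at least $(1-O(\zeta))(v+\Delta)$. As in Case 1, $P_2(S)\le\alpha+o(1)$.

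Regard $S$ as a test of $P_2$ against $P_1$, and reveal $x$ to the tester. The problem reduces by sufficiency to $J$ independent variables with laws $N(0,1+\varepsilon_j)$ under $P_2$ and $N(0,1)$ under $P_1$, where $\varepsilon_j\le\varepsilon':=(1-\zeta)\varepsilon$. These can be simulated from a vector $X$ for which every $\varepsilon_j$ equals $\varepsilon'$, by shrinking each coordinate and adding noise.

The Neyman–Pearson test rejects for small values of $\sqrt{J/2}\,(\|X\|^2-1)$. This statistic tends to $N((1-\zeta)(z_\alpha+z_\beta),1)$ under $P_2$ and to $N(0,1)$ under $P_1$. Therefore
$$\limsup P_1(S)\le\Phi\big((1-\zeta)(z_\alpha+z_\beta)-z_\alpha\big)<1-\beta.\qquad∎$$

### A.4 Lemmas

We use the beta integral and the weighted AM–GM inequality:
$$\frac1{2\pi}\int\frac{|\lambda|^{2s-2}}{1+|\lambda|^{2s}}\,d\lambda=\frac1{c_s},\qquad \Big(\frac xr\Big)^r\Big(\frac y{1-r}\Big)^{1-r}\le x+y.\tag{5}$$
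Let $\mu_{jh}$ put mass $(\sigma_j^2Nh)^{-1}$ at each point $Z_{ij}/h$. By Assumption 1 and approximation with step functions, $\int F\,d\mu_{jh}-\int F\,dz\to0$. This convergence is uniform in $j$, in the bandwidths used below, and over bounded families of functions on a fixed interval that are equicontinuous on each side of zero. Let $\eta'$ be small relative to $\eta$.

**Proof of Lemma 1.** *Kernels.* Put $m=\lceil s_+\rceil$. Consider odd $w\in C_c^\infty$ with $\int_0^\infty w=1$ and vanishing moments up to order $m$. The quantity
$$\nu_s(w)^2=\frac1{2\pi}\int|\hat w|^2|\lambda|^{-2s}d\lambda$$
is finite and continuous in $s$. Write $w=-\chi'$ with $\chi$ even and $\chi(0)=1$. Then
$$\int w^2+\nu_s(w)^2=\frac1{2\pi}\int|\hat\chi|^2\big(\lambda^2+|\lambda|^{2-2s}\big)d\lambda.$$
By (5), the choice $\hat\chi=c_s/(\lambda^2+|\lambda|^{2-2s})$ has $\chi(0)=1$ and gives the value $c_s$. By Cauchy–Schwarz, $\chi(0)$ is continuous in this weighted norm.

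Approximate $\hat\chi$ by an even element of $C_c^\infty(\mathbb R\setminus\{0\})$. Then $\chi$ is the $2m$th derivative of an even Schwartz function. Cut that function off smoothly far from the origin, and renormalize so that $\chi(0)=1$. This gives kernels of the required form with values arbitrarily close to $c_s$. Continuity in $s$, compactness and (5) now give a finite set $\mathcal W$ with
$$\Big(\frac{\int w_s^2}{r}\Big)^r\Big(\frac{\nu_s(w_s)^2}{1-r}\Big)^{1-r}\le(1+\eta')c_s\quad\text{for all }s\in[s_-,s_+].\tag{6}$$

*Weights.* Let $[-M,M]$ contain all the supports, and put $h=\int w^2/(Nt)$. Let $\mathcal P$ be the span of $1,z,\dots,z^m$, $1\{z\ge0\}$ and $z_+$, restricted to $[-M,M]$. Choose $w_{jh}\in w+\mathcal P$ such that
$$\int w_{jh}P\,d\mu_{jh}=\int wP\,dz\quad\text{for all }P\in\mathcal P.$$
The Gram matrix of this system converges to a nonsingular limit. So $w_{jh}$ exists for large $N$, and $\sup|w_{jh}-w|\to0$ uniformly. Define
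$$D_{kj}=\frac1{\sigma_j^2Nh}\sum_iw_{jh}(Z_{ij}/h)\,Y_{ij}.$$
Its variance is $(Nh)^{-1}\int w_{jh}^2\,d\mu_{jh}=(1+o(1))t$. Its mean is $\delta_j+\int w_{jh}F\,d\mu_{jh}$, where $F(z)=f_j(hz)$.

*Bias.* Let $[F]_s^2=(2\pi)^{-1}\int|\lambda|^{2s}|\hat F|^2$, so that $[F]_s\le h^{s-1/2}\|f_j\|_s$. Define the polynomial
$$P(z)=\frac1{2\pi}\int_{|\lambda|\le1}\hat F(\lambda)\sum_{q=0}^m\frac{(\mathrm i\lambda z)^q}{q!}\,d\lambda.$$
We claim that the functions $(F-P)/[F]_s$ form a bounded equicontinuous family on $[-M,M]$, uniformly in $s$. Apply Cauchy–Schwarz to the Fourier inversion formula. For $|\lambda|\le1$, the Taylor remainder of $e^{\mathrm i\lambda z}$ and its $z$-derivative are $O(|\lambda|^{m+1})$, and $m\ge s_+$. For $|\lambda|>1$, the weight $|\lambda|^{-2s}$ is dominated by the integrable function $|\lambda|^{-2s_-}$. This proves the claim.

Both $w\,dz$ and $w_{jh}\,d\mu_{jh}$ annihilate $P$. Hence
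$$|b_{kj}|\le\Big|\int wF\,dz\Big|+o([F]_s)\le\{\nu_s(w)+o(1)\}\,h^{s-1/2}\|f_j\|_s.$$
Finally, substituting the definitions gives
$$\frac{\nu_s(w)^2h^{2s-1}L^2}{B_\theta(t)^2}=\Big\{\frac1{c_s}\Big(\frac{\int w^2}r\Big)^r\Big(\frac{\nu_s(w)^2}{1-r}\Big)^{1-r}\Big\}^{2s}.$$
This is bounded over $w\in\mathcal W$ and $s$. By (6), it is at most $(1+\eta')^{2s}$ for $w=w_s$. ∎

**Proof of Lemma 2.** Let $\psi_0$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. For $\psi\in\psi_0+H^s(\mathbb R)$, put
$$X=\int\big(1\{z\ge0\}-\psi\big)^2dz,\qquad Y_s=\frac1{2\pi}\int|\lambda|^{2s-2}\big|\widehat{\psi'}\big|^2d\lambda.$$
If $1\{z\ge0\}-\psi$ has Fourier transform $(\mathrm i\lambda)^{-1}|\lambda|^{2s}/(1+|\lambda|^{2s})$, then $X+Y_s=1/c_s$ by (5). Now use the density of $C_c^\infty$ in $H^s$, continuity in $s$, compactness and (5). They give a finite subset of $\psi_0+C_c^\infty$ that contains, for each $s$, a function with
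$$c_s\,(X/r)^r\,\{Y_s/(1-r)\}^{1-r}\le1+\eta'.\tag{7}$$

Take $h=a/(NX\Omega)$ and $\varphi(z)=\psi_0(z-3)-\psi(z/h)$. The first term vanishes on $[-1,1]$, so
$$e_j=(1+o(1))NhX=(1+o(1))\,a/\Omega.$$
The function $\varphi$ has compact support and bounded $L^2$ norm, and $[\varphi]_{s'}\le h^{1/2-s'}Y_{s'}^{1/2}+C$. Since $h\to0$, it follows that $\|\varphi\|_{s'}^2\le(1+o(1))Y_{s'}h^{1-2s'}$ uniformly in $s'$. This proves the last claim of the lemma. For $s'=s$, the ratio $Y_sh^{1-2s}\Omega/L^2$ equals the left side of (7) raised to the power $2s$, which proves the remaining claim. ∎

### A.5 Taylor classes

**Proof of Proposition 1.** Apart from the claims about the Matérn posterior, Sections A.1–A.3 use only Lemmas 1 and 2 and the seminorm property. It suffices to verify the two lemmas. We use the extremal kernel of Sacks and Ylvisaker (1978).

The criterion defining $G_1$ is convex, differentiable and coercive. At a minimizer $x$, put
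$$G(z)=\operatorname{sign}(1+xz)\,\big(|1+xz|-z^2\big)_+,\qquad z\ge0.$$
This function is continuous with compact support, and the first-order condition is $\int zG=0$. Let $G_0=\int G$ and $G_2=\int z^2|G|$. Since $G^2=(1+xz)G-z^2|G|$, we have $G_0=G_1+G_2$. We use the convention $\operatorname{sign}(0)=1$.

For Lemma 1, take $w(z)=\operatorname{sign}(z)G(|z|)/G_0$ and correct the weights as before. This kernel annihilates $1$, $z$ and $z_+$, and $\int w^2=2G_1/G_0^2$. The bias is at most $(\nu+o(1))h^2\|f_j\|_{\rm T}$, where $\nu=2G_2/G_0$. With $r=4/5$, the left side of (6) equals
$$c_{\rm T}\Big\{\Big(\frac{G_1}{rG_0}\Big)^r\Big(\frac{G_2}{(1-r)G_0}\Big)^{1-r}\Big\}^2,$$
which is at most $c_{\rm T}$ by (5).

For Lemma 2, take $\varphi(z)=\frac12\operatorname{sign}(z)G(|z|/h)-1\{z\ge0\}$. It differs from the linear function $-\frac12+xz/(2h)$ by at most $z^2/(2h^2)$. The preceding calculation therefore applies with $X=G_1/2$ and $Y_s=1/4$. For these values, the left side of (7) equals one. ∎
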